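# Regular Greedy Fans: Almost $n!$ fixed orders can be necessary

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regular greedy fan, in the sense of Hirai, describes a linear program that a dual greedy algorithm solves for every nonnegative cost vector. The fan is acyclic when the algorithm can examine the constraints in one fixed order. Hirai proved that acyclic greedy fans are regular and asked whether the converse fails. We show that it fails exactly in dimensions $n\ge5$, and we determine the size of the failure. For every greedy fan of dimension $n$, some $n!$ fixed orders together produce the greedy solutions of all cost vectors. For all large $n$, we prove by a probabilistic construction that some regular greedy fan needs $n!/(O(\log n))^{5n}$ orders. No bound is imposed on the number of constraints, but the choices of the dual greedy algorithm are computed by a circuit of polynomial size. We also show that a local form of acyclicity holds for every regular greedy fan.

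**Keywords:** greedy algorithms, regular triangulations, stellar subdivisions, sunflowers

## 1 Introduction

Let $V$ be a set of $n$ elements, $\mathcal A$ a family of nonempty subsets of $V$, and $f:\mathcal A\to\mathbf R$. For a cost vector $w\in\mathbf R_+^V$, we study the linear program

$$
\mathrm D_{(\mathcal A,f,w)}:\qquad \min.\ \sum_{A\in\mathcal A}f(A)\lambda(A)\quad\text{s.t.}\quad\sum_{A\in\mathcal A}\lambda(A)\chi_A=w,\quad\lambda\ge0, \tag{1.1}
$$

where $\chi_A$ is the characteristic vector of $A$. It is dual to maximizing $\langle w,x\rangle$ subject to $\langle\chi_A,x\rangle\le f(A)$ $(A\in\mathcal A)$. A dual greedy algorithm selects sets one after another and gives each the largest value that the remaining part of $w$ permits. Classical examples are the greedy algorithm for polymatroids [3] and Hoffman's algorithm for transportation problems with a Monge sequence [10]. More general models are due to Frank [7], Kashiwabara and Okamoto [12], and Fujishige [8].

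Hirai [9] described such algorithms by *greedy fans*. In his framework the next set may depend on the support of the remaining vector. The fan is *regular* if, for some $f$, the algorithm finds the unique optimum of (1.1) for every $w$. It is *acyclic* if the selections can be made by running once through a fixed list of sets. Hirai showed that the models of [7] and [12] give acyclic fans, and that every acyclic greedy fan is a reverse lexicographic triangulation and hence regular. He asked whether some regular greedy fan is not acyclic [9, Problem 3.8]. We know of no published answer.

Our purpose is to answer this question quantitatively. Let $\kappa(\Delta)$ be the least number of lists such that, for every $w$, one of them produces the solution prescribed by the greedy fan $\Delta$. Then $\kappa(\Delta)=1$ exactly when $\Delta$ is acyclic. Using a separate list for each maximal cone gives $\kappa(\Delta)\le n!$. Let $\kappa_n$ be the maximum of $\kappa(\Delta)$ over the regular greedy fans of dimension $n$. We prove that $\kappa_n=1$ if and only if $n\le4$, and that

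$$
\frac{n!}{(C\log n)^{5n}}\ \le\ \kappa_n\ \le\ n! \tag{1.2}
$$

for an absolute constant $C$ and all large $n$. Thus $\kappa_n=(n!)^{1-o(1)}$, and regularity hardly improves the trivial bound. The lower bound concerns exact optimality. It is proved probabilistically, with no restriction on $\#\mathcal A$.

Related distinctions occur elsewhere. Borodin, Nielsen and Rackoff [2] compare fixed and adaptive priority algorithms, in a different model and by their approximation ratios. In coalition formation, the common ranking property of Farrell and Scotchmer [6] is analogous to acyclicity, and the weaker top-coalition property of Banerjee, Konishi and Sönmez [1] is analogous to greediness. The additional requirement here is that one linear objective must justify all the greedy choices.

The rest of the paper has two sections. In Section 2 we define $\kappa$, prove that regular greedy fans are acyclic at each element of $V$ (Theorem 2.6), and find the least dimension of a nonacyclic regular greedy fan (Theorem 2.8). In Section 3 we prove the lower bound in (1.2) (Theorem 3.1). Subsection 3.1 constructs the fans, Subsection 3.2 studies the cost vectors solved by a common list, and Subsections 3.3 and 3.4 complete the count using the sunflower lemma of Erdős and Rado [4].

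## 2 Greedy Fans and Fixed Orders

Logarithms have base 2. We write $B+e$ for $B\cup\{e\}$ and $B-e$ for $B\setminus\{e\}$.

A *fan* will mean a simplicial subdivision $\Delta$ of $\mathbf R_+^V$ whose rays are spanned by characteristic vectors. The corresponding sets are its *vertices*, and $\mathcal A$ denotes the family of vertices. Each $w\in\mathbf R_+^V$ has a unique expression $w=\sum_A\lambda^w(A)\chi_A$ such that $\lambda^w\ge0$ and the support of $\lambda^w$ spans a cone of $\Delta$. We put $\lambda^w(B)=0$ for $B\notin\mathcal A$.

The fan is *regular* if it is the normal fan of a polyhedron. A *center* of a nonempty set $X\subseteq V$ is a vertex belonging to all maximal cones of the restriction of $\Delta$ to $\mathbf R_+^X$. The fan is *greedy* if every nonempty $X$ has a center [9, Proposition 2.4].

### 2.1 Centers, Lists and Edge Subdivisions

A *list* is a sequence $\pi=(B_1,\dots,B_m)$ of distinct nonempty subsets of $V$. It is *proper* if it contains all singletons and no member comes after one of its proper subsets. Every list defines the following procedure.

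**Procedure:** `List_Greedy`

**Input:** A vector $w\in\mathbf R_+^V$.

**Initialization:** $r\leftarrow w$, $\lambda\leftarrow0$.

> For $k=1,\dots,m$, put $\lambda(B_k)\leftarrow\min_{e\in B_k}r(e)$ and $r\leftarrow r-\lambda(B_k)\chi_{B_k}$.

**Output:** $\lambda$.

We use four facts from [9]. In the first three, $\Delta$ is a greedy fan.

**(H1)** The vector $\lambda^w$ is obtained by starting from $r=w$ and repeating the following step while $r\ne0$. Choose any center $A$ of $\operatorname{supp}r$, give it the value $\min_{e\in A}r(e)$, and subtract this multiple of $\chi_A$ from $r$ [9, Subsection 2.1].

**(H2)** A center $A$ of $X$ is a center of every $Y$ with $A\subseteq Y\subseteq X$. Distinct centers of $X$ are disjoint [9, Proposition 2.17].

**(H3)** If $\Delta$ is regular, there is a function $f$, called strictly $\Delta$-submodular, such that $\lambda^w$ is the unique optimum of (1.1) for every $w\ge0$ [9, Subsection 2.2].

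**(H4)** A proper list defines a greedy fan whose vertices are its members and for which $\lambda^w$ is the output of `List_Greedy`. These fans are exactly the acyclic greedy fans, and they are regular [9, Proposition 3.3, Lemma 3.4, Corollary 3.6].

**Lemma 2.1.** *In any fan, if $\lambda^w(A)>0$ for all $w\ge0$ with support $X$, then $A$ is a center of $X$.*

*Proof.* Take $w$ in the relative interior of any maximal cone of the restriction to $\mathbf R_+^X$. $\square$

Suppose that two disjoint vertices $B,B'$ span a two-dimensional cone, which we call an *edge*. *Subdividing* this edge means taking the stellar subdivision at $\chi_{B\cup B'}$. This preserves all other edges. It also preserves regularity, since it corresponds to truncating a face of the polyhedron; see [5] and [9, Subsection 3.1]. With $\delta=\min\{\lambda^w(B),\lambda^w(B')\}$, its only effect on the coefficients is

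$$
\lambda^w(B\cup B')\leftarrow\delta,\qquad\lambda^w(B)\leftarrow\lambda^w(B)-\delta,\qquad\lambda^w(B')\leftarrow\lambda^w(B')-\delta. \tag{2.1}
$$

### 2.2 The Number of Lists

Let $\Delta$ be a greedy fan. A list *solves* $w$ if `List_Greedy` returns $\lambda^w$. The list need not be proper, and it may omit vertices or contain other sets. For regular $\Delta$ and $f$ as in (H3), solving $w$ means returning an optimal solution of (1.1). We define $\kappa(\Delta)$ as the least size of a collection of lists such that every $w\ge0$ is solved by one of them.

A *greedy sequence* is a sequence $(A_i,e_i)_{i=1}^n$ such that $V=\{e_1,\dots,e_n\}$ and $A_i$ is a center of $\{e_i,\dots,e_n\}$ containing $e_i$.

**Lemma 2.2.** *The sets of a greedy sequence span a maximal cone of $\Delta$, and the list $(A_1,\dots,A_n)$ solves every vector in this cone.*

*Proof.* Let $w=\sum_ic_i\chi_{A_i}$ with all $c_i\ge0$. Since $e_i$ lies in $A_i$ and in no later set, the vectors $\chi_{A_i}$ are linearly independent and `List_Greedy` returns $c_1,\dots,c_n$. If all $c_i$ are positive, this run is also a run of (H1). Hence the sets span a cone of $\Delta$. $\square$

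**Proposition 2.3.** *Every greedy fan satisfies $\kappa(\Delta)\le n!$. It is acyclic if and only if $\kappa(\Delta)=1$.*

*Proof.* Fix one center for each nonempty set. There are at most $n!$ greedy sequences using these centers. Their cones cover $\mathbf R_+^V$: given $w$, choose $e_i$ at each step to minimize the remaining vector on $A_i$. Lemma 2.2 gives the bound.

An acyclic fan has $\kappa=1$ by (H4). Conversely, suppose that one list solves all $w$. Its members outside $\mathcal A$ always receive 0, so we delete them. The input $\chi_A$ shows that each $A\in\mathcal A$ occurs in the list and is not preceded by a proper subset. The list is therefore proper, and its fan is $\Delta$. $\square$

### 2.3 Cycles in Regular Greedy Fans

For distinct vertices $A,B$ of a greedy fan, write $A\to B$ if $A\cap B\ne\emptyset$ and $A$ is a center of $A\cup B$. By (H1) applied to $\chi_A$, a vertex $A$ is the only center of the set $A$. Hence $B\subsetneq A$ implies $A\to B$ and excludes $B\to A$.

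**Lemma 2.4.** *A vertex $B\subseteq X$ is a center of $X$ if and only if no vertex $A\subseteq X$ satisfies $A\to B$.*

*Proof.* If $B$ is a center of $X$ and $A\to B$ with $A\subseteq X$, then $A$ and $B$ are centers of $A\cup B$ with a common element. This contradicts (H2).

Conversely, suppose that there is no such $A$. Run (H1) on a vector $w$ with support $X$, and consider the first chosen center $A$ that meets $B$. At that moment $B$ is still contained in the support, so $A$ is a center of $A\cup B$ by (H2). Thus $A=B$ and $\lambda^w(B)>0$. Lemma 2.1 applies. $\square$

**Lemma 2.5.** *A greedy fan is acyclic if and only if $\to$ has no directed cycle.*

*Proof.* Suppose that $\Delta$ is defined by a proper list, and let $A\to B$. The first member $F$ of the list contained in $A\cup B$ is a center of $A\cup B$ by Lemma 2.1. If $F\ne A$, then $F\cap A=\emptyset$ by (H2). This gives $F\subsetneq B$, contrary to properness. So $A$ precedes $B$, and there is no cycle.

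If there is no cycle, list $\mathcal A$ so that $A$ precedes $B$ whenever $A\to B$. By Lemma 2.4, the first member contained in any nonempty $X$ is a center of $X$. The list solves every $w$ by (H1). $\square$

The next theorem gives the part of acyclicity that regularity does imply. Let $f$ be as in (H3), and put

$$
\hat f(w)=\sum_A\lambda^w(A)f(A),\qquad m_e(A)=f(A)-\hat f(\chi_{A-e})\quad(e\in A\in\mathcal A).
$$

**Theorem 2.6.** *In a regular greedy fan, $A\to B$ implies $m_e(A)<m_e(B)$ for all $e\in A\cap B$. Consequently:*

(1) *The members of a directed cycle have no common element.*

(2) *A vertex $A\subseteq X$ is a center of $X$ if and only if, for every $e\in A$, it is the unique minimizer of $m_e$ among the vertices $B$ with $e\in B\subseteq X$.*

*Proof.* Put $w=\chi_A+\chi_B-\chi_{\{e\}}$. Its support is $A\cup B$ and its minimum on $A$ is 1. By (H1), we have $\lambda^w(A)=1$ and $\hat f(w)=f(A)+\hat f(\chi_{B-e})$.

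Another feasible solution consists of one unit of $B$ together with the greedy solution for $\chi_{A-e}$. It gives $A$ the value 0. By uniqueness of the optimum,

$$
f(A)+\hat f(\chi_{B-e})<f(B)+\hat f(\chi_{A-e}).
$$

This is the asserted inequality, and (1) follows. The only-if part of (2) follows from the inequality and (H2). The if part follows from the inequality and Lemma 2.4. $\square$

Thus $n$ rankings, one for each element, determine all the centers. Condition (2) says that $A$ is a top coalition for these rankings, in the language of [1]. The rankings need not have a common extension.

**Example 2.7.** Let $V=\{1,\dots,5\}$, and abbreviate $\{1,2\}$ to $12$, and so on. Take the acyclic fan of the list

$$
12345,\ 34,\ 45,\ 15,\ 12,\ 1,\ 2,\ 3,\ 4,\ 5,
$$

and subdivide the edge $\{34,2\}$. The resulting fan is regular. We find centers using Lemma 2.1 and (2.1).

- If $234\not\subseteq X$, the subdivision changes no coefficient of a vector with support $X$, so the old centers remain.
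- If $X=234$ or $X=2345$, both $34$ and $2$ had positive coefficients, so $234$ is a center.
- If $X=1234$, then $12$ is a center. If $X=V$, then $V$ is a center.

The fan is therefore greedy, and it has the cycle

$$
12\to234\to45\to15\to12.
$$

**Theorem 2.8.** *A nonacyclic regular greedy fan of dimension $n$ exists if and only if $n\ge5$.*

*Proof.* For $n\ge5$, append $n-5$ new singletons to the list in Example 2.7. The new elements do not affect the coefficients of the old vertices. So the subdivided fan is still greedy and has the same cycle.

Let $n\le4$, and suppose that a regular greedy fan has a cycle. By Lemma 2.4, no center of $V$ lies on it. Every arc $A\to B$ of the cycle thus satisfies $\#(A\cup B)\le3$. It also satisfies $A\not\subseteq B$ and $A\cap B\ne\emptyset$, whence $\#B\le2\le\#A$. All members of the cycle are therefore pairs.

For a pair $A$ containing $e$, the number $m_e(A)-f(\{e\})$ equals $f(A)-\sum_{v\in A}f(\{v\})$, which does not depend on $e$. By Theorem 2.6 it increases strictly along every arc of the cycle. This is impossible. $\square$

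## 3 Regular Greedy Fans That Need Almost $n!$ Lists

The main result is the following.

**Theorem 3.1.** *There is a constant $C\ge1$ such that, for every sufficiently large $n$, there are a regular greedy fan $\Delta$ of dimension $n$ and a set $\mathcal W\subseteq\{1,\dots,n\}^V$ of cost vectors with the following properties.*

(1) $\#\mathcal W\ge\bigl(n/(C\log^2n)\bigr)^n$.

(2) *Every list solves at most $(C\log^3n)^n$ members of $\mathcal W$.*

(3) *A Boolean circuit of size $n^{O(1)}$ computes a center of $X$ from each nonempty $X\subseteq V$.*

*In particular, $\kappa(\Delta)\ge n!/(C\log n)^{5n}$.*

The greedy sequences that we use proceed in rounds. In each round, about $\log n$ elements are removed by sets that behave like sparse random sets. A small gadget then forces a particular pair to be processed, and this pair is the same for all our sequences. Every set that a list places before the pair must by then contain an element whose remaining value is zero, whatever the input is. We show that only a few choices of removed elements can meet this requirement together.

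### 3.1 Construction

Fix integers $L\ge2$ and $1\le b\le2^L$. Let $Q=\{1,\dots,Lb\}$, divided into consecutive blocks $Q_1,\dots,Q_L$ of size $b$. The ground set $V$ consists of $Q$, four new elements $a_t,u_t,x_t,y_t$ for each *round* $t=1,\dots,b$, and possibly some padding elements. The construction depends on functions

$$
\xi_t,\eta_t:2^Q\to\{0,1\}\qquad(t=1,\dots,b),
$$

which are arbitrary until Subsection 3.3. We omit the subscript $t$ when the round is fixed.

For $Z\subseteq Q$, define $\alpha(Z)\subseteq Z$ by the following *scan*.

> Start with $A=\emptyset$ and visit the elements $v\in Z$ in increasing order. Add $v$ to $A$ if $\xi(A+v)=1$. The final set is $\alpha(Z)$.

For distinct $A,B\subseteq Q$, write $A\succ B$ if the least element of their symmetric difference lies in $A$. This linear order extends inclusion. Among the subsets of $Z$ all of whose nonempty initial segments have $\xi$-value 1, the set $\alpha(Z)$ is the greatest. Indeed, if the first difference belonged to another such subset, the scan would have added that element. It follows that

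$$
\alpha(\alpha(Z))=\alpha(Z),\qquad Y\subseteq Z\ \Rightarrow\ \alpha(Y)\preceq\alpha(Z). \tag{3.1}
$$

Call $Z$ *marked* if $\eta(\alpha(Z))=1$, and *plain* otherwise. Define

$$
\phi(Z)=\begin{cases}Z&\text{if $Z$ is marked},\\ \alpha(Z)&\text{if $Z$ is plain},\end{cases}
\qquad\mathcal B=\{\phi(Z)\mid Z\subseteq Q\}.
$$

By (3.1), we have $\alpha(\phi(Z))=\alpha(Z)$, and $\phi(B)=B$ for $B\in\mathcal B$. Order the members $B$ of $\mathcal B$ by comparing $\alpha(B)$ under $\prec$, and break ties by comparing the sets themselves under $\prec$.

**Lemma 3.2.** *The greatest member of $\mathcal B$ contained in $Z$ is $\phi(Z)$. In particular, the order on $\mathcal B$ extends inclusion.*

*Proof.* Let $B\in\mathcal B$ with $B\subseteq Z$. Then $\alpha(B)\preceq\alpha(Z)=\alpha(\phi(Z))$, and only the case of equality needs attention. In that case $B$ and $Z$ are both plain or both marked. If they are plain, then $B=\alpha(B)=\phi(Z)$. If they are marked, then $B\preceq Z=\phi(Z)$. The second assertion follows from $\phi(B)=B$. $\square$

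We form a list $\pi_0$ as follows. For $t=1,\dots,b$, go through $B\in\mathcal B_t$ in decreasing order.

- If $B$ is plain in round $t$, append $B+a_t$.
- If $B$ is marked in round $t$, append $B+a_t+u_t+y_t$ and then $B+a_t$.

After all rounds, append the pairs $\{x_t,y_t\}$, and finally the singletons not yet listed. By Lemma 3.2, $\pi_0$ is proper. Let $\Delta_0$ be its acyclic fan.

If $B$ is marked in round $t$, then $\pi_0$ decomposes $\chi_{B+a_t+x_t}$ as $\chi_{B+a_t}+\chi_{\{x_t\}}$. Hence

$$
\{B+a_t,\ \{x_t\}\} \tag{3.2}
$$

is an edge of $\Delta_0$. For $t=1,\dots,b$, subdivide these edges in decreasing order of $B$. Let $\Delta$ be the resulting fan.

**Proposition 3.3.** *The fan $\Delta$ is regular and greedy. If a nonempty set $X$ contains no $a_t$, then the first member of $\pi_0$ contained in $X$ is a center of $X$. Otherwise, take the least $t$ with $a_t\in X$, and put $Z=X\cap Q$. A center of $X$ is given by the first applicable rule below, read in round $t$.*

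| Rule | Condition | Center |
|---|---|---|
| (R1) | $Z$ is plain | $\alpha(Z)+a$ |
| (R2) | $u,y\in X$ | $Z+a+u+y$ |
| (R3) | $x,y\in X$ | $\{x,y\}$ |
| (R4) | $x\in X$ | $Z+a+x$ |
| (R5) | otherwise | $Z+a$ |

*Proof.* Regularity follows from (H4), since edge subdivisions preserve it. Let $w$ have support $X$, and let $\mu$ and $\lambda$ be its coefficient vectors in $\Delta_0$ and $\Delta$. By Lemma 2.1, it suffices to show that $\lambda$ is positive on the stated set.

If $X$ contains no $a_t$, all transfers in (2.1) are zero. So $\lambda=\mu$, and the claim follows.

In cases (R1) and (R2), the stated set is the first member of $\pi_0$ contained in $X$, by Lemma 3.2. It is not an end of an edge (3.2), so it keeps its positive coefficient.

In case (R3) we have $u\notin X$. The only members of $\pi_0$ that are contained in $X$ and meet $\{x,y\}$ are then $\{x,y\}$, $\{x\}$ and $\{y\}$. Thus $\mu(\{x,y\})>0$, and this coefficient is also unchanged.

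In cases (R4) and (R5), the first member of $\pi_0$ contained in $X$ is $Z+a$, so $\mu(Z+a)>0$. In case (R5) we have $\mu(\{x\})=0$, and therefore $\lambda(Z+a)=\mu(Z+a)$.

In case (R4) we have $y\notin X$, so $\mu(\{x\})=w(x)>0$. A marked set $B$ greater than $Z$ is not contained in $Z$, so the subdivision for $B$ transfers nothing. Subdivisions of other rounds involve neither $Z+a$ nor $\{x\}$. Hence the subdivision for $Z$ gives $Z+a+x$ a positive coefficient, which no later subdivision changes. $\square$

### 3.2 Cost Vectors Solved by a Common List

A *transversal* of $Z\subseteq Q$ is a subset $S\subseteq Z$ with exactly one element $e_j(S)$ in each block $Q_j$. In a fixed round, put

$$
A_j(Z,S)=\alpha\bigl(Z\setminus\{e_1(S),\dots,e_{j-1}(S)\}\bigr)\qquad(1\le j\le L+1).
$$

We call $S$ *admissible* for $Z$ in this round if

**(A1)** $A_j(Z,S)\cap S=\{e_j(S)\}$ for $1\le j\le L$, and

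**(A2)** $\eta(A_j(Z,S))=0$ for $1\le j\le L$, and $\eta(A_{L+1}(Z,S))=1$.

A *schedule* is an ordered partition $\sigma=(S_1,\dots,S_b)$ of $Q$ into transversals. There are $(b!)^L$ schedules. Put $Z_t=Q\setminus(S_1\cup\dots\cup S_t)$, with $Z_0=Q$. The schedule is *admissible* if each $S_t$ is admissible for $Z_{t-1}$ in round $t$.

By Proposition 3.3, an admissible schedule gives a greedy sequence. Its pairs in round $t$ are

$$
\bigl(A_j(Z_{t-1},S_t)+a_t,\ e_j(S_t)\bigr)\qquad(j=1,\dots,L),
$$

followed by

$$
(Z_t+a_t+u_t+y_t,\ u_t),\quad(\{x_t,y_t\},\ y_t),\quad(Z_t+a_t+x_t,\ x_t),\quad(Z_t+a_t,\ a_t). \tag{3.3}
$$

The padding elements come last, as singletons. We call the $n$ sets of this sequence the *sets of $\sigma$*, and we let $w_\sigma\in\{1,\dots,n\}^V$ be the sum of their characteristic vectors. By Lemma 2.2, $\lambda^{w_\sigma}$ is 1 on the sets of $\sigma$ and 0 elsewhere. The only set of $\sigma$ containing $u_t$ determines $Z_t$. Thus distinct admissible schedules have distinct cost vectors.

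Fix a round and a set $Z$. A family $\mathcal S$ of admissible transversals of $Z$ is *compatible* if there are subsets $T(S)\subseteq S$ $(S\in\mathcal S)$ such that

**(T1)** the sets $T(S)$ are pairwise distinct, and

**(T2)** if $S,S'\in\mathcal S$ and $e_j(S')\in T(S')$, then $A_j(Z,S')\cap S\ne\emptyset$.

**Lemma 3.4.** *Fix a list $\pi$ and sets $S_1,\dots,S_{t-1}$. Consider the admissible schedules $\sigma$ that begin with these sets and for which $\pi$ solves $w_\sigma$. Their $t$-th members form a compatible family for $Z_{t-1}$ in round $t$.*

*Proof.* Consider the run of $\pi$ on such a vector $w_\sigma$. The sets of $\sigma$ all occur in $\pi$ and receive 1, and all other members receive 0. Call an element *exhausted* when its remaining value is 0. This happens exactly when all sets of $\sigma$ containing it have been processed. By the definition of `List_Greedy`,

$(*)$ immediately after any member of $\pi$ is processed, one of its elements is exhausted.

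Write $Z=Z_{t-1}$, and denote the four sets in (3.3) by

$$
U=Z_t+a+u+y,\qquad E=\{x,y\},\qquad W=Z_t+a+x,\qquad F=Z_t+a.
$$

We apply $(*)$ three times. Since $F\subsetneq W$, applying it to $F$ shows that $W$ precedes $F$ in $\pi$. The element of $W$ given by $(*)$ must then be $x$, so $E$ precedes $W$. The element of $E$ given by $(*)$ must then be $y$, so $U$ precedes $E$. The position of $E$ in $\pi$ does not depend on $\sigma$.

For each possible $t$-th member $S$, choose one such schedule $\sigma$. Let $T(S)$ be the set of elements of $Z+a$ that are exhausted in its run just before $E$ is processed. Since $W$ comes after $E$ and contains $(Z\setminus S)+a$, we have $T(S)\subseteq S$.

Let $S,S'$ have the chosen schedules $\sigma,\sigma'$. If $e_j(S')\in T(S')$, then the set $A_j(Z,S')+a$ of $\sigma'$ precedes $E$. Apply $(*)$ to this set in the run on $w_\sigma$. The resulting element lies in $T(S)\subseteq S$, which proves (T2).

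Now let $S\ne S'$. The corresponding sets $U,U'$ are distinct, and we may assume that $U'$ precedes $U$. In the run on $w_\sigma$, some $e\in U'$ is exhausted immediately after $U'$ is processed. Since $U$ is still unprocessed, we have $e\in U'\setminus U=S\setminus S'$. As $U'$ precedes $E$, we obtain $e\in T(S)\setminus T(S')$. This proves (T1). $\square$

Next we show that a large compatible family contains a specific configuration. Distinct sets $S^1,\dots,S^D$ form a *sunflower* if all their pairwise intersections equal the same set $K$, the *core*. The *petals* $P^r=S^r\setminus K$ are then pairwise disjoint. The sunflower lemma [4] states that any family of more than $L!(D-1)^L$ sets of size $L$ contains a sunflower with $D$ members. We take

$$
D=4L^2+1.
$$

For a sunflower of transversals of $Z$, call an index $l$ *free* if $K\cap Q_l=\emptyset$. For a free index $l$, the elements $e_l(S^r)$ are distinct. Let $i$ be the least free index, and number the members so that

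$$
e_i(S^1)<\dots<e_i(S^D).
$$

The set $A_i(Z,S^r)$ does not depend on $r$. A *candidate* at $Z$ is such a sunflower together with a free index $j>i$. There are at most $Lb^{LD}$ candidates at $Z$, and they do not depend on $\xi$ or $\eta$. A candidate is a *coincidence* in the given round if

**(C1)** $e_i(S^r)\in A_i(Z,S^r)$ for all $r$, and

**(C2)** $A_j(Z,S^r)\cap P^s\ne\emptyset$ for all $r<s$.

**Lemma 3.5.** *If there is no coincidence at $Z$, then every compatible family for $Z$ has at most $(16L^3)^L$ members.*

*Proof.* Classify the members $S$ by

$$
J=\{l\mid e_l(S)\in T(S)\}\qquad\text{and}\qquad\sum_{e\in T(S)}e\pmod b.
$$

There are at most $2^Lb\le4^L$ classes. The elements of a block are distinct modulo $b$. So (T1) implies that two distinct members of one class differ in at least two coordinates belonging to $J$.

Suppose that a class contains a sunflower $S^1,\dots,S^D$. Then $J$ contains at least two free indices, and we may choose a free $j\in J$ with $j>i$. Condition (C1) follows from (A1). By (T2), the set $A_j(Z,S^r)$ meets every $S^s$. It misses the core, since by (A1) its only element in $S^r$ is $e_j(S^r)\notin K$. Hence (C2) holds, contrary to the assumption.

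Each class therefore has at most $L!(4L^2)^L\le(4L^3)^L$ members. $\square$

### 3.3 Random Scans

Put $\varepsilon=1/(2L)$. Choose all values of all the functions $\xi_t,\eta_t$ independently, with

$$
\Pr[\xi_t(B)=1]=\varepsilon,\qquad\Pr[\eta_t(B)=1]=1/2.
$$

When a scan visits $v$, it evaluates $\xi$ at a set whose largest element is $v$. In particular, one scan never uses an argument twice. In the next two lemmas the round is fixed.

**Lemma 3.6.** *A fixed transversal $S$ of a fixed set $Z$ is admissible with probability at least $(8L)^{-L}$.*

*Proof.* Write $e_j=e_j(S)$ and $A_j=A_j(Z,S)$. Reveal the scans for $A_1,\dots,A_L$ in turn. The first scan selects each element of $Z$ independently with probability $\varepsilon$.

Let $j\ge2$, and suppose that $A_k\cap S=\{e_k\}$ for all $k<j$. Before $e_{j-1}$, scan $j$ repeats scan $j-1$. Afterwards its arguments have largest element greater than $e_{j-1}$ and avoid $e_1,\dots,e_{j-1}$. In an earlier scan $k$, every argument with largest element greater than $e_{j-1}$ contains $e_k$. The later arguments of scan $j$ are therefore new, and $e_j,\dots,e_L$ are selected independently with probability $\varepsilon$.

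For each $j$, the conditional probability of $A_j\cap S=\{e_j\}$ is thus $\varepsilon(1-\varepsilon)^{L-j}$. This is at least $\varepsilon/2$, and it equals $\varepsilon$ for $j=L$. So (A1) has probability at least $\varepsilon^L2^{-(L-1)}$.

Under (A1), the sets $A_1,\dots,A_{L+1}$ are distinct, because their intersections with $S$ are. Hence (A2) has conditional probability $2^{-(L+1)}$. The product of the two bounds is $(\varepsilon/4)^L=(8L)^{-L}$. $\square$

**Lemma 3.7.** *For a fixed set $Z$, the probability that there is a coincidence at $Z$ is at most $(16L)^{-L}$.*

*Proof.* Fix a candidate and put $p_r=e_i(S^r)$. Reveal the scan for the common set $A=A_i(Z,S^r)$. We may assume that (C1) holds, so that all $p_r$ lie in $A$. Every argument $B$ of this scan agrees with $A$ on the elements smaller than $\max B$.

Now consider the scan for $A_j(Z,S^r)$. Since $j>i$, its input omits $p_r$. Before $p_r$ it repeats the scan for $A$. Every later argument $B$ satisfies

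$$
\max B>p_r,\qquad\min(B\mathbin{\triangle}A)=p_r.
$$

These arguments were not used in the scan for $A$, and they are different for different $r$. Conditionally on the scan for $A$, therefore, the $r$-th scan selects each element of its input greater than $p_r$ with probability $\varepsilon$. All these selections, over all $r$, are mutually independent.

For $s>r$, the petal $P^s$ is disjoint from $S^r$, and its least element is $p_s>p_r$. So it lies in this part of the input of the $r$-th scan. The petals are disjoint and have at most $L$ elements each. The $\binom D2$ events in (C2) are thus conditionally independent, each with probability at most $L\varepsilon=1/2$.

We sum over the candidates, using $b\le2^L$ and $\binom D2=2L^2D$. The required probability is at most

$$
Lb^{LD}\,2^{-2L^2D}\le L\,2^{-L^2D}\le(16L)^{-L}.
$$

The last inequality follows from $L(16L)^L\le2^{L^2+5L}$ and $D\ge17$. $\square$

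### 3.4 Proof of the Main Theorem

*Proof of Theorem 3.1.* Let $L$ be the power of two with $\log n\le L<2\log n$, and put $b=\lfloor n/(L+4)\rfloor$. Then $b\le2^L$. Use $n-(L+4)b$ padding elements. For large $n$ we have

$$
b\ge\frac n{2L},\qquad n-Lb\le4b+L+4\le\frac{5n}L. \tag{3.4}
$$

Call a schedule *good* if it is admissible and, for every $t$, there is no coincidence at $Z_{t-1}$ in round $t$. For a fixed schedule, Lemmas 3.6 and 3.7 show that the two requirements of round $t$ hold with probability at least

$$
(8L)^{-L}-(16L)^{-L}\ge(16L)^{-L}.
$$

They depend only on $\xi_t$ and $\eta_t$, so different rounds are independent. The expected number of good schedules is therefore at least $(b!)^L(16L)^{-Lb}$. Fix functions giving at least this many. Let $\Delta$ be the regular greedy fan of Proposition 3.3, and put

$$
\mathcal W=\{w_\sigma\mid\sigma\text{ is good}\}.
$$

By $b!\ge(b/3)^b$, (3.4) and $n^{1/L}\le2$, we have

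$$
\#\mathcal W\ \ge\ \Bigl(\frac b{48L}\Bigr)^{Lb}\ \ge\ \frac{n^{Lb}}{(96L^2)^n}\ \ge\ \Bigl(\frac n{3072L^2}\Bigr)^n.
$$

This proves (1).

Let $\pi$ be any list, and consider the good schedules whose cost vectors it solves. By Lemmas 3.4 and 3.5, once $S_1,\dots,S_{t-1}$ are given, there are at most $(16L^3)^L$ possibilities for $S_t$. Hence $\pi$ solves at most $(16L^3)^{Lb}\le(16L^3)^n$ members of $\mathcal W$. This proves (2).

To obtain (3) as well, we repeat the argument with limited independence, using the standard construction by random polynomials (see [11]). Put $k=(D+1)(n+1)$. Identify the subsets of $Q$ with bit strings, and these with the elements of the field of order $2^{Lb}$. For each round, choose independently a uniformly random polynomial $h_t$ of degree less than $k$ over this field. Let $\xi_t(B)=1$ exactly when the first $\log(2L)$ bits of $h_t(B)$ are zero, and let $\eta_t(B)$ be the next bit.

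The values of $h_t$ at any $k$ distinct arguments are independent and uniform. Whether a fixed transversal is admissible is decided by evaluating $h_t$ adaptively at no more than $k$ arguments. The same is true of whether a fixed candidate is a coincidence. Each possible sequence of answers has the same probability as under full independence, so Lemmas 3.6 and 3.7 remain valid. The rounds are still independent. Hence some choice of the polynomials gives (1) and (2). With their coefficients fixed, the scans and the rules of Proposition 3.3 are evaluated by a circuit of polynomial size. This proves (3).

Finally, dividing the bound in (1) by the bound in (2) gives $\kappa(\Delta)\ge n^n/(C^2\log^5n)^n\ge n!/(C\log n)^{5n}$. $\square$

Together with Proposition 2.3, this proves (1.2). It also shows that neither changing the vertex set nor randomizing the list avoids the lower bound.

**Corollary 3.8.** *Let $\Delta$ be the fan of Theorem 3.1, and put $N=n!/(C\log n)^{5n}$.*

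(1) *Suppose that every maximal cone of $\Delta$ is a cone of one of the acyclic greedy fans $\Delta_1,\dots,\Delta_q$ of $\mathbf R_+^V$, whose vertex sets are arbitrary. Then $q\ge N$.*

(2) *For every probability distribution on lists, some $w\in\mathcal W$ is solved with probability at most $1/N$.*

*Proof.* If $\Delta$ and $\Delta_i$ share a cone, the list defining $\Delta_i$ solves every vector in that cone. Hence $q\ge\kappa(\Delta)$, which gives (1). Each list solves at most a fraction $1/N$ of $\mathcal W$, and (2) follows by averaging. $\square$

The bounds in (1.2) leave a polylogarithmic gap per element.

**Problem 3.9.** Is $(n!/\kappa_n)^{1/n}$ bounded as $n\to\infty$?
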